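# The Value of Share Ratios over Tit-for-Tat in Content Production and Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract**—A peer-to-peer network without payments can require reciprocity within every pair of peers (tit-for-tat), or only that each peer upload as much as it downloads in total (a share ratio of one). We determine how much the weaker requirement is worth. We consider a completely connected network whose peers have a common concave benefit function, common linear transfer costs, and arbitrary linear production costs. We show that 1) at the same production levels, a share ratio of one raises total consumption by a factor of at most $e/2$; 2) when allocations can be enforced, it is worth no more than dividing the first-copy cost of content by $1/\ln 2$; and 3) the best equilibrium of tit-for-tat, with that cost divided by $e$, achieves the welfare of every allocation with a share ratio of one. All three constants are best possible over all network sizes. We also find the exact constant in 3) for exchange rings of each bounded length. The factor in 1) becomes unbounded if the network is an arbitrary graph or if the required ratio is below one, and we give its rate of growth in both cases.

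**Index Terms**—Game theory, incentives, peer-to-peer networks, reciprocity, share ratio.

## I. Introduction

Peer-to-peer (P2P) networks that use no payments discourage free-riding by tying download to upload. Under tit-for-tat, as in BitTorrent [2], a peer repays the peer that served it, which requires only local records. Under a share ratio, a peer may repay anyone, which requires trusted network-wide accounts. Exchange rings [3] lie between the two. A protocol designer would like to know what the additional accounting can buy.

Park and van der Schaar [1] study both kinds of reciprocity in their content production and sharing (CPS) game. They support efficient outcomes by repeated interaction and by an intervention that depends on the upload-to-download ratio. Their peers are identical, and the symmetric efficient allocation is reciprocal within every pair, so the two kinds cannot be told apart. The comparison becomes nontrivial when production costs differ. It is shaped by a special feature of the CPS game: a peer can upload its content to any number of peers, but cannot give any one of them more than it has.

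Bilateral and multilateral exchange have been compared in other models. Aperjis, Johari and Freedman [4] show that bilateral equilibria in content distribution need not be Pareto efficient, whereas price-based multilateral equilibria are. Data exchange under a network-wide balance condition is studied without production in [5], [6], and [5] compares it with pairwise trade by simulation. The closest work is that of Hakim, Papadimitriou and Yannakakis [7]. Their agents collect data, and every pair swaps the smaller of its two collections. This rule is a form of Moulin's serial cost sharing [8]. They construct the maximal equilibrium and prove that it is Pareto optimal among the outcomes of the same rule. To our knowledge, none of these works bounds what is lost by insisting that reciprocity be pairwise.

In this paper, we find the worst-case loss exactly, as summarized in Table I. For welfare, we follow the approach of [9] and ask how large a technological advantage makes up for the restriction. The main result, Proposition 5, is a sharp threshold. With first-copy costs divided by $e$, selfish peers under tit-for-tat can do as well as a planner who is bound only by the share ratio. With any smaller divisor, an equilibrium of a ratio-based intervention can be better by an unbounded factor.

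**Table I.** Sharp factors for a complete network and a common benefit function.

| Benchmark | Compared with | Measure | Factor | Prop. |
|---|---|---|---|---|
| Share ratio one | Tit-for-tat, same production | Total consumption | $e/2$ | 2 |
| Share ratio one | Best pairwise allocation | First-copy cost | $1/\ln 2$ | 3 |
| Share ratio one | Best tit-for-tat equilibrium | First-copy cost | $e$ | 5 |
| Rings of at most $L$ peers | Best tit-for-tat equilibrium | First-copy cost | $C_L$ in (2) | 5 |

Some of our tools come from other subjects. The potentials in Proposition 1(i) are adapted from the weights in Pólya's proof of Carleman's inequality [10]. The truncation in Proposition 1(ii) follows the dual bounds of [11], and the extremal rings use the complete mixability theorem of [12]. The numbers $C_L$ also arise in [13] as the exact multipliers for the geometric mean of dependent $p$-values.

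Section II describes the model. Section III bounds consumption. Sections IV and V compare welfare for cooperative and non-cooperative peers. Section VI treats general graphs and ratios below one. Section VII gives examples, and Section VIII concludes. Appendix A constructs the extremal allocations, and Appendix B contains the proofs that are not in the text.

## II. Model

We use the CPS game of [1] with peer-specific production costs. There are $N$ completely connected peers, who act in three stages.

- *Production:* Peer $i$ privately chooses $x_i\ge 0$.
- *Sharing:* Peer $i$ chooses $y_i\in[0,x_i]$, and $\mathbf y$ becomes public.
- *Transfer:* Peer $i$ downloads $z_{ij}\in[0,y_j]$ from each $j\ne i$.

Write $d_i=\sum_{j\ne i} z_{ij}$ for download, $u_i=\sum_{j\ne i} z_{ji}$ for upload, and $c_i=x_i+d_i$ for consumption. The utility of peer $i$ is
$$v_i=f(c_i)-\kappa_i x_i-\delta d_i-\sigma u_i,$$
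where $\delta,\sigma>0$ and $\kappa_i>\delta+\sigma$. The function $f$ is twice continuously differentiable, with $f(0)=0$, $f'>0$, $f''<0$, $\delta+\sigma<f'(0)<\infty$, and $f'(c)\to0$ as $c\to\infty$. Social welfare is $\sum_i v_i$.

An allocation is *balanced* if $u_i=d_i$ for all $i$. Since $\sum_i u_i=\sum_i d_i$, this is the same as requiring $u_i\ge d_i$ for all $i$. At a balanced allocation,
$$v_i=F(c_i)-k_ix_i,\qquad F(c)\triangleq f(c)-(\delta+\sigma)c,\qquad k_i\triangleq\kappa_i-\delta-\sigma. \tag{1}$$
We call $k_i$ the *first-copy cost*. It is the amount by which producing a unit costs more than transferring one. An *instance* consists of $N$, $F$ and $\mathbf k$. For $\lambda\ge0$, let $F^*(\lambda)=\max_{c\ge0}\{F(c)-\lambda c\}$, and let $\hat c(\lambda)$ be the maximizer. A peer that acts alone obtains the autarkic utility $F^*(k_i)$.

A *ring* is a directed cycle of distinct peers, each uploading the same amount to the next. An allocation is *$L$-balanced* if $\mathbf Z=[z_{ij}]$ is a sum of rings of at most $L$ peers. Thus 2-balanced means $z_{ij}=z_{ji}$. Since every circulation decomposes into cycles, $\infty$-balanced means balanced. Let $\Pi_L(\mathbf k)$ be the supremum of welfare over $L$-balanced allocations, and define
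$$C_L\triangleq\inf_{a>0}\int_0^L e^{a(1-t)}\,dt,\qquad L=2,3,\ldots,\infty. \tag{2}$$
Direct calculation gives $C_2=2$ and $C_\infty=e$. Treating $a\le 1/e$ and $a>1/e$ separately gives $e(1-e^{-L/e})\le C_L\le e$, so $C_L\to e$.

We consider two protocols.

- Under *tit-for-tat*, transfers are set automatically to $z_{ij}=\min\{y_i,y_j\}$. Let $\Pi^{TFT}(\mathbf k)$ be the supremum of welfare over the pure Nash equilibria of the resulting game.
- Under the *ratio intervention*, peers choose their downloads, and the marginal cost of download is raised by $f'(0)[1-u_i/d_i]^+$, where $[t]^+=\max\{t,0\}$. Peer $i$ thus bears an extra cost $f'(0)[d_i-u_i]^+$. This is the scheme of [1, Prop. 8] with a different slope. As in [1], we use sequential equilibrium (SE).

If all produced content is shared, tit-for-tat gives peer $i$ the consumption
$$b_i\triangleq\sum_{j=1}^N\min\{x_i,x_j\}.$$
For any numbering of the peers and any $0\le m<N$, the bound $\min\{x_i,x_j\}\le x_{\max\{i,j\}}$ gives
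$$\sum_{j>m}b_j\le\sum_{j>m}(2j-1-m)x_j, \tag{3}$$
with equality if $x_1\ge\cdots\ge x_N$.

## III. Consumption under Balanced Exchange

Under a share ratio, a peer may upload its content to all $N-1$ others and claim as much in return. The next proposition shows that, in the aggregate, the $j$th peer's production can be credited only about $ej$ times, however large $N$ is.

**Proposition 1.** *Number the peers in any order, and let $0\le m<N$.*

*(i) Every balanced allocation satisfies, for every $\theta>1$,*
$$\sum_{j>m}c_j\le\frac1{\ln\theta}\sum_{j>m}\Big[\theta\Big(j-\frac12\Big)-m\Big]x_j .$$

*(ii) Every $L$-balanced allocation satisfies $\sum_{j>m}c_j\le C_L\sum_{j>m}jx_j$.*

*Proof.* Let $\bar{\mathbf Z}$ be $\mathbf Z$ with diagonal entries $\bar z_{jj}=x_j$. Then $0\le\bar z_{ij}\le x_j$, and both row $j$ and column $j$ sum to $c_j$. Let $\chi_j=1$ for $j>m$ and $\chi_j=0$ otherwise. For any numbers $\phi_1,\ldots,\phi_N$,
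$$\sum_{j>m}c_j=\sum_{i,j}\bar z_{ij}(\chi_j+\phi_j-\phi_i). \tag{4}$$

(i) Let $\psi(s)=\log_\theta\max\{s,m\}$ and $\phi_j=\int_{j-1}^j\psi(s)\,ds$. If $j\le m$, then $\phi_j\le\phi_i$ for all $i$, so column $j$ contributes at most zero to (4). If $j>m$, put $t=1+\phi_j$. By Jensen's inequality,
$$\sum_i[t-\phi_i]^+\le\int_0^\infty[t-\psi(s)]^+ds=\frac{\theta^t-m}{\ln\theta}.$$
Concavity of the logarithm gives $\theta^t\le\theta(j-\frac12)$. Since $\bar z_{ij}\le x_j$, the claim follows.

(ii) For $L=\infty$, use (i) with $\theta=e$. For finite $L$, fix $a>0$ and let
$$\phi_j=\tfrac1a\ln\max\{j,m\},\qquad g_{ij}=\min\{L,[\chi_j+\phi_j-\phi_i]^+\}.$$
Along a ring of at most $L$ peers, the sum of $g_{ij}$ is at least the sum of $\chi_j$. This is clear if some $g_{ij}$ equals $L$, and otherwise the differences $\phi_j-\phi_i$ telescope. Also $g_{jj}=\chi_j$. Hence $\sum_{j>m}c_j\le\sum_{i,j}\bar z_{ij}g_{ij}$.

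We have $g_{ij}=0$ for $j\le m$. For $j>m$ and $t\ge0$, the inequality $g_{ij}>t$ implies $i<je^{a(1-t)}$. Therefore $\sum_i g_{ij}\le j\int_0^Le^{a(1-t)}dt$. Taking the infimum over $a$ completes the proof. ∎

The choices $\theta=e$ and $\theta=2$ yield two comparisons with tit-for-tat.

**Proposition 2.** *For every balanced allocation and every nondecreasing concave $\Phi:\mathbb R_+\to\mathbb R_+$ with $\Phi(0)=0$,*
$$\sum_i\Phi(c_i)\le\frac e2\sum_i\Phi(b_i)\qquad\text{and}\qquad\sum_i\Phi(c_i)\le\sum_i\Phi\Big(\frac{b_i}{\ln2}\Big).$$
*Neither $e/2$ nor $1/\ln2$ can be replaced by a smaller constant independent of $N$. The first constant is already best possible for $\Phi(c)=c$.*

*Proof.* On a finite set of points, $\Phi$ agrees with a nonnegative combination of functions $\min\{\cdot,T\}$ with $T>0$. So it suffices to treat $\Phi(c)=\min\{c,T\}$. Number the peers so that $x_j$, and hence $b_j$, is nonincreasing. For every $m$, we have $\sum_j\Phi(c_j)\le mT+\sum_{j>m}c_j$. In both arguments below, the case $m=N$ is trivial.

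For the first inequality, let $m$ be the number of peers with $b_j\ge T$. Proposition 1(i) with $\theta=e$, together with equality in (3), gives
$$\sum_{j>m}c_j\le\frac e2\sum_{j>m}b_j+\Big(\frac e2-1\Big)m\sum_{j>m}x_j .$$
Since $\sum_{j>m}x_j\le b_{m+1}<T$, we obtain $\sum_j\Phi(c_j)\le\frac e2\big(mT+\sum_{j>m}b_j\big)=\frac e2\sum_j\Phi(b_j)$.

For the second inequality, let $m$ be the number of peers with $b_j/\ln 2\ge T$. Proposition 1(i) with $\theta=2$ reads $\sum_{j>m}c_j\le\sum_{j>m}b_j/\ln2$, as required.

Sharpness is proved in Appendix B. ∎

Tit-for-tat therefore delivers at least $2/e\approx73.6\%$ of the consumption that any balanced allocation delivers from the same content.

## IV. Cooperative Analysis

Suppose that the protocol designer can enforce production and transfers, subject to the form of reciprocity in use.

**Proposition 3.** *In every instance, $\Pi_\infty(\mathbf k)\le\Pi_2(\mathbf k\ln2)$. For every $0<\rho<1/\ln2$, there is an instance with $\Pi_\infty(\mathbf k)>\Pi_2(\mathbf k/\rho)$.*

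*Proof.* Take a balanced allocation. Let $\bar c=\hat c(0)$ and $\Phi(c)=F(\min\{c,\bar c\})$. Then $\Phi\ge F$, and Proposition 2 applies to $\Phi$.

Put $x_j'=x_j/\ln2$ and $B(t)=\sum_i\min\{t,x_i'\}$, so that $B(x_j')=b_j/\ln2$. Choose $t_0$ with $B(t_0)=\bar c$, or put $t_0=\infty$ if there is none. Let peer $j$ produce and share $x_j''=\min\{x_j',t_0\}$ under tit-for-tat. This allocation is 2-balanced, and peer $j$ consumes $B(x_j'')=\min\{b_j/\ln2,\bar c\}$. Its welfare at costs $\mathbf k\ln2$ is
$$\sum_j\Phi(b_j/\ln2)-\sum_j(k_j\ln2)x_j''\ \ge\ \sum_jF(c_j)-\sum_jk_jx_j .$$
The second statement is proved in Appendix B. ∎

For a cooperative network, replacing pairwise accounts by share ratios is thus worth at most a reduction of $1-\ln2\approx30.7\%$ in first-copy costs.

## V. Non-Cooperative Analysis

We now let peers choose production and sharing in their own interest. The equilibrium in the next proposition is the maximal equilibrium of [7]. We include a proof because our game has transfer costs and unshared production, and because we need the bound on utilities.

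**Proposition 4.** *Suppose that $k_1\le\cdots\le k_N$, and let $\lambda_j=\min_{n\ge j}k_n/n$. Under tit-for-tat, there is a pure Nash equilibrium at which peer $j$ consumes $\hat c(\lambda_j)$ and has utility at least $F^*(\lambda_j)$.*

*Proof.* Let $c_j=\hat c(\lambda_j)$, which is nonincreasing in $j$, and let $c_{N+1}=0$. Put $x_j=y_j=\sum_{n\ge j}(c_n-c_{n+1})/n$. Then $b_j=jx_j+\sum_{i>j}x_i=c_j$.

Fix $j$. If peer $j$ produces $x'$, its consumption $c'$ is at most $B_j(x')=x'+\sum_{i\ne j}\min\{x',x_i\}$, which is concave in $x'$. The right derivative of $B_j$ at $x_j$ is at most $j$, and $j\le k_j/\lambda_j$. Let $n\ge j$ attain the minimum that defines $\lambda_j$. Then $\lambda_j=\cdots=\lambda_n$, so $x_n=x_j$. If $x_j>0$, the left derivative of $B_j$ at $x_j$ is therefore at least $n=k_n/\lambda_j\ge k_j/\lambda_j$. Hence
$$\lambda_j(c'-c_j)\le k_j(x'-x_j). \tag{5}$$
Since $c_j$ maximizes $F(c)-\lambda_jc$, we get $F(c')-F(c_j)\le k_j(x'-x_j)$, so no deviation is profitable. Setting $x'=c'=0$ in (5) gives $k_jx_j\le\lambda_jc_j$, and thus $v_j\ge F^*(\lambda_j)$. ∎

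**Proposition 5.** *Let $L\in\{2,3,\ldots,\infty\}$.*

*(i) In every instance, $\Pi_L(\mathbf k)\le\Pi^{TFT}(\mathbf k/C_L)$. In particular, $\Pi_\infty(\mathbf k)\le\Pi^{TFT}(\mathbf k/e)$.*

*(ii) In every instance, $\Pi_L(\mathbf k)\le\Pi^{TFT}(\mathbf k)+N(\ln C_L)\sup_{c\ge0}cF'(c)$.*

*(iii) For every $0<\rho<C_L$, there is a sequence of instances along which $\Pi^{TFT}(\mathbf k/\rho)$ stays bounded while $\Pi_L(\mathbf k)\to\infty$. Moreover, welfare tends to infinity along $L$-balanced SE outcomes of the ratio intervention, with costs $\mathbf k$, at which every peer obtains at least its autarkic utility.*

*Proof.* Number the peers and define $\lambda_j$ as in Proposition 4, with $\lambda_0=0$. Take an $L$-balanced allocation. Multiply the inequality in Proposition 1(ii) by $\lambda_{m+1}-\lambda_m\ge0$ and sum over $m$. This gives
$$\sum_j\lambda_jc_j\le C_L\sum_jj\lambda_jx_j\le C_L\sum_jk_jx_j .$$
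By (1), welfare is at most $\sum_j[F(c_j)-\lambda_jc_j/C_L]$, and so
$$\Pi_L(\mathbf k)\le\sum_jF^*(\lambda_j/C_L). \tag{6}$$
Proposition 4, applied to the costs $\mathbf k/C_L$, yields (i).

For (ii), note that $F^*(\lambda/C_L)-F^*(\lambda)=\int_{\lambda/C_L}^\lambda\hat c(t)\,dt$ and that $t\,\hat c(t)\le\sup_c cF'(c)$. Combine this with (6) and Proposition 4.

Part (iii) is proved in Appendix B. ∎

*Remark.* The equilibria in (iii) are sustained by the collapse of trade after any change in sharing levels. Thus $e$ measures the combined value of multilateral accounts and coordinated production. Proposition 3 isolates the value of the accounts, and $C_2=2$ isolates the value of coordination.

## VI. General Graphs and Ratios below One

Proposition 2 uses both a complete network and a required ratio of one. We show that dropping either assumption makes the gain in total consumption unbounded.

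Suppose first that transfers are possible only along the edges of an undirected graph. Tit-for-tat then gives $b_i=x_i+\sum_{j\sim i}\min\{x_i,x_j\}$. Let $\Gamma(\Delta)$ be the supremum of $\sum_ic_i/\sum_ib_i$ over all graphs of maximum degree at most $\Delta$ and all balanced allocations with $\mathbf x\ne0$.

**Proposition 6.** *As $\Delta\to\infty$,*
$$\Gamma(\Delta)=\Big(\frac12+o(1)\Big)\frac{\ln\Delta}{\ln\ln\Delta}.$$

Now return to the complete network, and require only $u_i\ge rd_i$ for all $i$. Let $\Gamma_r(N)$ be the supremum of $\sum_ic_i/\sum_ib_i$ over such allocations with $N$ peers and $\mathbf x\ne0$.

**Proposition 7.** *For fixed $r\in(0,1)$, as $N\to\infty$,*
$$\ln\Gamma_r(N)=(1+o(1))\sqrt{2\ln(1/r)\ln N}.$$

Any fixed tolerance therefore changes the gain from at most $e/2$ to a quantity that outgrows every power of $\ln N$, although it remains $N^{o(1)}$.

## VII. Numerical Illustration

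A share ratio can help even with three peers. Suppose that $F'(6)>0$ and $\mathbf k=(F'(6),\,2F'(5),\,3F'(3))$. The equilibrium of Proposition 4 has production $(3,2,1)$ and consumption $(6,5,3)$. Keep this production, let peers 2 and 3 upload all their content to both other peers, and let peer 1 upload three units to peer 2 only. Uploads and downloads both equal $(3,4,2)$, and consumption becomes $(6,6,3)$. Peer 2 gains and nobody loses. The Pareto optimality proved in [7] thus does not extend to balanced allocations.

The constants (2) converge quickly.

| $L$ | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|
| $C_L$ | 2 | 2.524 | 2.658 | 2.698 | 2.718 |

Rings of three peers cover about 73% of the distance from $C_2$ to $C_\infty$, and rings of five cover about 97%.

For the benefit function $f(c)=\ln(1+c)$ used in [1], we have $cF'(c)<1$. By Proposition 5(ii), with no cost advantage at all, the best tit-for-tat equilibrium loses at most one unit of utility per peer on average against the best balanced allocation. This holds for every $N$ and all production costs.

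## VIII. Conclusion and Future Directions

In a complete network with a common benefit function, a share ratio of one has a bounded advantage over tit-for-tat. The advantage is $e/2$ in consumption, $1/\ln2$ in first-copy cost against the best pairwise allocation, and $e$ in first-copy cost against the best equilibrium. A designer should read these as worst cases over all network sizes. The extremal networks are large, and we have not determined the constants for fixed $N$.

Our welfare comparisons concern balanced allocations, and do not cover payments or outcomes at which penalties are incurred. It would be interesting to extend them to general graphs, and to networks in which peers can pass on the content they download.

## Appendix A: Extremal Allocations

We use the following theorem of Wang and Wang [12]. *If a distribution has an increasing density on $[p,q]$, no mass elsewhere, and mean at most $q-(q-p)/L$, then there are $L$ random variables with this distribution whose sum is almost surely constant.*

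**Proposition 8.** *Let $L\in\{2,3,\ldots,\infty\}$ and $0<\alpha<C_L$. Put $y_1=1$ and $y_j=1/(j(j-1))$ for $j\ge2$. There is an integer $R\ge2$ such that, for every $N$, some $L$-balanced $\mathbf Z$ with $z_{ij}\le y_j$ satisfies*
$$y_j+d_j\le3\ \text{ for all }j,\qquad y_j+d_j\ge\frac{\alpha}{j-1}\ \text{ for }R<j\le N/R .$$

*Proof.* Since $C_L\to e$, we may assume that $L$ is finite.

*Step 1.* We construct a finite, compactly supported measure $\mu$ on $\{\boldsymbol\xi\in\mathbb R^L:\sum_l\xi_l=0\}$. The sum $\nu$ of its $L$ marginals will have density at most $e^\xi$ and total mass $\|\nu\|\in(\alpha,C_L]$.

Let $h(a)=\int_0^Le^{a(1-t)}dt$. For $L\ge3$, the function $h$ is convex, $h'(0)=L-L^2/2<0$, and $h(a)\to\infty$. So $h$ has a minimizer $a>0$. We use $h'(a)=0$ in two ways: directly, and after differentiating the identity $ah(a)=e^a-e^{-(L-1)a}$. This gives
$$\int_{-(L-1)a}^a\xi e^\xi\,d\xi=0,\qquad C_L=e^a+(L-1)e^{-(L-1)a}. \tag{7}$$
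With $Q=e^{La}$, the two expressions for $h(a)$ give $a(Q+L-1)=Q-1$. Since $Q-1>\sqrt Q\ln Q=La\sqrt Q$, we get $Q+L-1>L\sqrt Q$. Equivalently, $(\sqrt Q-1)(\sqrt Q-L+1)>0$. Hence
$$e^{La}\ge(L-1)^2. \tag{8}$$
For $L=2$, take $a=0$. Then (7) and (8) still hold.

For $L\ge3$, the density proportional to $e^\xi$ on $[-(L-1)a,a]$ has mean zero by (7). It meets the condition of the theorem of [12] with equality. Scaling the resulting joint law gives a measure $\mu_1$ on zero-sum vectors whose marginals sum to the density $e^\xi$ on this interval. For $L=2$, put $\mu_1=0$.

Let $\mu_2$ be the image of the measure $(L-1)e^{-(L-1)t}dt$ on $(a,t_0]$ under the map $t\mapsto(-(L-1)t,t,\ldots,t)$. Its first marginal has density $e^\xi$ on $[-(L-1)t_0,-(L-1)a)$. Its other marginals sum to the density $(L-1)^2e^{-(L-1)\xi}$ on $(a,t_0]$, which is at most $e^\xi$ by (8).

Put $\mu=\mu_1+\mu_2$. As $t_0\to\infty$, the mass $\|\nu\|$ increases to $e^a-e^{-(L-1)a}+Le^{-(L-1)a}=C_L$. Fix $t_0$ so that $\|\nu\|>\alpha$.

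*Step 2.* Choose $R$ so that $\sum_l|\xi_l|\le\ln R$ on the support of $\mu$ and $\|\nu\|(1-1/R)\ge\alpha$. For $s>0$ and $\boldsymbol\xi$ in the support, put $s_1=s$ and $s_{l+1}=s_le^{\xi_l}$, so that $s_{L+1}=s_1$. If all the $s_l$ lie in $(1,N]$, let peer $\lceil s_l\rceil$ send one unit to peer $\lceil s_{l+1}\rceil$ for each $l$. Integrate these closed walks against $(ds/s)\otimes\mu$, and call the resulting matrix $\tilde{\mathbf Z}$. Let $\mathbf Z$ be its off-diagonal part.

A closed walk of length $L$ splits into loops and rings of at most $L$ peers, so $\mathbf Z$ is $L$-balanced. Peer 1 does not trade. The measure $ds/s$ is invariant under scaling, so for $j\ge2$,
$$\tilde z_{ij}\le\int_{j-1}^j\nu\{\xi:i-1<se^\xi\le i\}\,\frac{ds}s\le\int_{j-1}^j\frac{ds}{s^2}=y_j .$$
Likewise, column $j$ of $\tilde{\mathbf Z}$ sums to at most $\|\nu\|\ln\frac j{j-1}\le e\ln2<2$. This proves $y_j+d_j\le3$.

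If $R<j\le N/R$, every walk through $(j-1,j]$ stays in $(1,N]$, so the column sum equals $\|\nu\|\ln\frac j{j-1}$. Since $\tilde z_{jj}\le y_j$, we get $y_j+d_j\ge\|\nu\|/j\ge\alpha/(j-1)$. ∎

**Proposition 9.** *For every $0<\alpha<1/\ln2$, there are $1\le m<N$ and a balanced allocation with $c_j=1$ for $j\le m$ and*
$$\sum_{j>m}c_j=1>\alpha\sum_{j>m}(2j-1-m)x_j .$$

*Proof.* Let $n_j=\min\{2j,N\}$. Consider the Markov chain on $\{m+1,\ldots,N\}$ that moves from $j$ to $\max\{I,m+1\}$, where $I$ is uniform on $\{1,\ldots,n_j\}$. Let $\pi$ be a stationary distribution.

Each peer $j>m$ produces $x_j=\pi_j/n_j$ and uploads this amount to every other peer in $\{1,\ldots,n_j\}$. Each peer $j\le m$ then receives $X=\sum_{i>m}x_i\le\frac12$. It produces $1-X$ and uploads $X$ to peer $m+1$. All content is shared. Stationarity says exactly that $d_j=u_j=\pi_j-x_j$ for $j>m$. So the allocation is balanced, with $c_j=\pi_j$ for $j>m$ and $c_j=1$ for $j\le m$.

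Let $J$ have law $\pi$. Since $2j/n_j$ equals 1 for $j\le N/2$ and is at most 2 otherwise,
$$\sum_{j>m}(2j-1-m)x_j\le\mathbb E\Big[1-\frac m{2J}\Big]+\mathbb P(J>N/2). \tag{9}$$

The state that follows $j$ is stochastically dominated by $\max\{\lceil S\rceil,m+1\}$, where $S$ is uniform on $[0,2j]$. This variable is at most $(1+\frac1m)\max\{S,m\}$, and
$$\mathbb E\ln\max\{S,m\}=\ln(2j)-1+\frac m{2j}.$$
Stationarity of $\mathbb E\ln J$ therefore bounds the first term in (9) by $\ln2+1/m$.

The same variable is at most $S+m+1$. Hence $\mathbb E\sqrt J\le\frac{2\sqrt2}3\,\mathbb E\sqrt J+\sqrt{m+1}$, which gives $\mathbb E\sqrt J\le18\sqrt{m+1}$. By Markov's inequality, the second term in (9) is at most $18\sqrt{2(m+1)/N}$. Take $m$ large and then $N$ large. ∎

## Appendix B: Proofs of Propositions

**Proof of sharpness in Proposition 2.** Take $\mathbf x=\mathbf y$ in Proposition 8, with $L=\infty$ and $\alpha<e$. Then $\sum_jc_j\ge\alpha\ln N-O(1)$, while $\sum_jb_j=\sum_j(2j-1)y_j=2\ln N+O(1)$. So $e/2$ cannot be lowered.

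Next take the allocation of Proposition 9 and $\Phi(c)=\min\{c,1\}$. Then $\sum_j\Phi(c_j)=m+1$, while (3) gives $\sum_j\Phi(\alpha b_j)<m+1$. So $1/\ln2$ cannot be lowered. ∎

**Proof of sharpness in Proposition 3.** Apply Proposition 9 with $\rho<\alpha<1/\ln2$. Put $k_j=\epsilon$ for $j\le m$ and $k_j=\alpha(2j-1-m)$ for $j>m$. Choose $F$ with $F'(0)=1$, $F'(1-\frac\epsilon2)=1-\frac\epsilon2$ and $F'(1)=0$. Then $F(c)\le\min\{c,1\}$ everywhere, and $F(c)\ge c-\epsilon$ on $[0,1]$.

The allocation of Proposition 9 has welfare at least $m+1-\sum_{j>m}k_jx_j-(N+m)\epsilon$. This exceeds $m$ for small $\epsilon$.

Any 2-balanced allocation has $c_j\le b_j$. By (3), its welfare at costs $\mathbf k/\rho$ is at most $m+\sum_{j>m}(2j-1-m-k_j/\rho)x_j\le m$. ∎

**Proof of Proposition 5(iii).** Choose $\eta>1$ and $\alpha<\alpha'<C_L$ with $\alpha>\eta\max\{\rho,1\}$. Take $R$, $\mathbf y$ and $\mathbf Z$ from Proposition 8 with the constant $\alpha'$. Let $N$ be large and $\epsilon=2R^2/N^2$. Put $k_j=1$ for $j\le R$ and $k_j=\alpha j$ for $j>R$. Choose $F$ with
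$$F'(0)=2\alpha N,\quad F'(\epsilon)=\alpha N,\quad F'(2\epsilon)=\eta,\quad F'(3)=1,\quad F'(4)=0 .$$
These values are decreasing, so they can be met by a benefit function allowed in Section II. Note that $F(2\epsilon)\le8\alpha R^2/N$ and $\max F\le F(2\epsilon)+4\eta$.

*Tit-for-tat.* Consider any pure equilibrium at costs $\mathbf k/\rho$. Suppose that some peer with index above $R$ consumes more than $2\epsilon$, and let $j$ be the largest such index. Then $F'(c_j)<\eta$ and $k_j/\rho>\eta j$.

If $x_j>y_j$, lowering $x_j$ is profitable. Otherwise $x_j=y_j>0$. Every peer with $y_i\ge y_j$ consumes at least $c_j$, so there are at most $j$ such peers. Lowering $x_j$ and $y_j$ by a small $t$ then reduces $c_j$ by at most $jt$. It loses at most $\eta jt$ and saves more than $\eta jt$.

Both cases contradict equilibrium. Hence only the first $R$ peers can consume more than $2\epsilon$, and
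$$\Pi^{TFT}(\mathbf k/\rho)\le8\alpha R^2+4\eta R .$$

*The balanced allocation.* Keep $\mathbf y$ and $\mathbf Z$, and put $x_j=\max\{y_j,\hat c(k_j)-d_j\}$. This maximizes $F(x+d_j)-k_jx$ over $x\ge y_j$, and it gives $c_j\le3$.

If $j\le R$, then $y_j\le3=\hat c(k_j)$. If $j>N/R$, then $y_j\le\epsilon\le\hat c(k_j)$. In both cases $x_j\le\hat c(k_j)\le c_j\le3$. Since $F$ increases on $[0,3]$, we get $v_j\ge F^*(k_j)\ge0$.

Now let $R<j\le N/R$. For large $N$, we have $y_j+d_j\ge2\epsilon$ and $2\epsilon\le(\alpha'-\alpha)/(2j)$. Since $F'\ge1$ on $[0,3]$ and $k_jy_j=\alpha/(j-1)$,
$$v_j\ge F(y_j+d_j)-k_jy_j\ge F(2\epsilon)+\frac{\alpha'-\alpha}{j-1}-2\epsilon\ge F(2\epsilon)+\frac{\alpha'-\alpha}{2j}.$$
Also $F^*(k_j)\le F(2\epsilon)$, because $k_j>\eta$. Thus every peer obtains at least its autarkic utility, and welfare is at least $\frac12(\alpha'-\alpha)\ln N-O(1)$.

*Equilibrium.* Under the ratio intervention, let peer $j$ produce $x_j$ and share $y_j$. If the observed sharing profile is $\mathbf y$, it downloads according to $\mathbf Z$. At any other profile, it downloads nothing. After its own deviation in production, it continues with a best response.

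At a profile other than $\mathbf y$, nobody downloads from peer $j$. Each unit it downloads then costs $\delta+f'(0)$, so downloading nothing is optimal under any belief. A peer that changes its sharing level therefore obtains at most $F^*(k_j)\le v_j$.

A peer that keeps its sharing level has its upload fixed at $u_j=d_j$. It maximizes the concave function
$$f(x+d)-\kappa_jx-\delta d-f'(0)[d-u_j]^+$$
over $x\ge y_j$ and feasible $d$. Since $c_j\le3$, we have $\delta\le f'(c_j)\le\delta+f'(0)$. By the choice of $x_j$, we have $f'(c_j)\le\kappa_j$, with equality if $x_j>y_j$. These are the optimality conditions at $(x_j,d_j)$. So the allocation is an SE outcome, and no penalty is incurred. ∎

**Proof of Proposition 6.** *Upper bound.* Let $w=\sum_{i\ne j}z_{ij}$, which we may assume positive, and let $p_j=\max_{i\ne j}z_{ij}\le x_j$. Peers with $p_j=0$ do not trade, and we omit them from the sums over edges below. Let $M=\sum_{i\sim j}\min\{p_i,p_j\}$, counting each edge once, and let $g=w/M$. Since $\sum c_i=\sum x_i+w$ and $\sum b_i\ge\sum x_i+2M$, the ratio of interest is at most $\max\{1,g/2\}$.

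Balance gives $\sum z_{ij}\ln(p_j/p_i)=0$. Fix $s>1$. Transfers with $p_j\le sp_i$ total at most $2sM$, so the positive terms of this sum add to at least $(w-2sM)\ln s$. By Jensen's inequality, the negative terms have total absolute value at most
$$\sum_{i\sim j}\min\{p_i,p_j\}\ln\frac{\max\{p_i,p_j\}}{\min\{p_i,p_j\}}\le M\ln\frac{\Delta\sum_jp_j}M\le M\ln(\Delta g).$$
Hence $(g-2s)\ln s\le\ln(\Delta g)$. For large $g$, the choice $s=g/\ln g$ gives $(1-o(1))g\ln g\le\ln\Delta$. Therefore $g\le(1+o(1))\ln\Delta/\ln\ln\Delta$.

*Lower bound.* Fix $\epsilon\in(0,1)$. Let $s=\lceil\sqrt{\ln\Delta}\,\rceil$ and $T=\lfloor(2-\epsilon)\ln\Delta/\ln\ln\Delta\rfloor$. Arrange layers $t=1,\ldots,T$ of sizes $n_t=s^t$ in a cycle, and join consecutive layers completely. For large $\Delta$, there are at most $2s^T\le\Delta$ peers.

Each peer in layer $t$ produces $1/(n_tn_{t+1})$ and uploads it to every peer in the next layer, with indices taken modulo $T$. The allocation is balanced, and $\sum c_i\ge T$.

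Tit-for-tat transfers $2\min\{1,n_t/n_{t+2}\}$ between layers $t$ and $t+1$. Total production is at most $2/s$. So $\sum b_i\le4+2T/s^2+2/s=4+o(1)$, and $\Gamma(\Delta)\ge T/(4+o(1))$. Let $\epsilon\to0$. ∎

**Proof of Proposition 7.** *Upper bound.* Let $T$ be the least positive integer with $r^{-T(T+1)/2}>N$. Put $n_0=1$ and $n_{t+1}=n_tr^{-(T-t)}$ for $t<T$, so that $n_T>N$. Number the peers so that $x_j$ is nonincreasing. Say that peer $j$ has level $t$ if $n_t\le j<n_{t+1}$, and in that case put $\phi_j=\sum_{l=1}^tr^{-l}$.

Define $\bar{\mathbf Z}$ as in Proposition 1. Row $j$ sums to $c_j$, and column $j$ sums to $x_j+u_j\ge rc_j$. Hence
$$\sum_jc_j\le\sum_{i,j}\bar z_{ij}(1+\phi_j-r\phi_i).$$
Let $j$ have level $t$. If $i$ has a higher level, then $r\phi_i\ge1+\phi_j$ and the term is nonpositive. There are fewer than $n_{t+1}\le jr^{-(T-t)}$ other indices $i$, and each contributes at most $x_jr^{-t}/(1-r)$. Thus
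$$\sum_jc_j\le\frac{r^{-T}}{1-r}\sum_jjx_j\le\frac{r^{-T}}{1-r}\sum_jb_j .$$
Since $T\ln(1/r)=(1+o(1))\sqrt{2\ln(1/r)\ln N}$, the upper bound follows.

*Lower bound.* Use layers $t=0,\ldots,T$ of sizes $n_0=1$ and $n_{t+1}=n_t\lceil r^{-(T-t)}\rceil\ge2n_t$. Take the largest $T$ for which $2n_T\le N$. As $\ln n_T=\frac12T^2\ln(1/r)+O(T)$, this $T$ has the same asymptotics as above. Peers outside the layers are idle.

For $t<T$, each peer in layer $t$ produces $r^t/(n_tn_{t+1})$ and uploads it to every peer in layer $t+1$. Let $U=r^T/(1-r)$. Each peer in layer $T$ produces $U/(n_T(n_T-1))$ and uploads it to all other peers in its layer.

Layer 0 downloads nothing. For $0<t<T$, layer $t$ downloads $r^{t-1}$ and uploads $r^t$. Layer $T$ downloads $r^{T-1}+U=U/r$ and uploads $U$. By symmetry within layers, $u_i\ge rd_i$ for all $i$. Also $\sum c_i\ge1$.

Number the peers layer by layer, so that indices in layer $t$ are at most $2n_t$. Then (3) gives $\sum b_i\le4Tr^T+8U$. Hence $\ln\Gamma_r(N)\ge T\ln(1/r)-O(\ln T)$. ∎
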